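# Re-Basin Needs Data: A Lower Bound for Smooth Networks of Polynomial Width in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Git Re-Basin aligns the hidden units of two independently trained networks so that the loss stays low on the segment between them. In experiments, its data-free algorithm nearly matches its data-aware ones. We prove that for a natural class of SGD solutions a barrier-free permutation exists, yet no method can find one from the weights alone, whatever its running time.

The result concerns networks with at least two hidden layers and a smooth activation such as tanh or GELU. They are trained on the squared loss, in the kernel regime, for a large fixed number of steps. The dataset is fixed, spans $r$ dimensions, and lies in $\mathbb R^d$ in a random orientation. The width tends to infinity and is at most polynomial in $d$. In this setting, every method that sees fewer than $r$ training inputs leaves a barrier bounded away from zero, with probability as close to one as desired. Given $r$ inputs that span the data, activation matching drives the barrier to zero.

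## 1 Introduction

Entezari et al. (2022) conjectured that SGD solutions are linearly mode connected after a permutation of hidden units. Ainsworth, Hayase and Srinivasa (2023) gave algorithms that find such permutations in practice. Their most surprising finding was that *weight matching*, which never looks at an input, is competitive with methods that do. This is what makes re-basing attractive when data cannot be shared. It raises three questions.

1. If a permutation connects two SGD solutions, can one be found from their weights?
2. When weight matching fails, would a better objective, more computation or more width repair it?
3. If data is needed, how much?

Experiments cannot rule out an algorithm that nobody has tried. Nor does the NP-hardness of weight matching settle these questions, since it concerns one objective on worst-case weights. We answer all three for smooth deep networks of polynomial width, trained in the kernel regime on a fixed dataset. The assumptions are (A1)–(A4) below.

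**Contributions.**

1. **A lower bound for every data-free method.** Under these assumptions, any rule that maps two weight vectors to a permutation leaves a barrier that does not vanish with width (Theorem 1). The rule may know the labels, the Gram matrix of the inputs and the batch orders, and may use unlimited synthetic data.
2. **The exact amount of data required.** The same networks are linearly mode connected modulo permutation (Theorem 2). A connecting permutation can be found if and only if the inputs shown to the method span the training inputs.
3. **An argument that covers all permutations.** We isolate a noise term in the interpolated output that has about $m^2$ degrees of freedom at width $m$. A permutation carries $O(m\log m)$ bits, and we show that this is too few to cancel it.

## 2 Background

Consider a network with $H$ hidden layers of width $m$:

$$z_1=W_1x,\qquad h_\ell=\sigma(z_\ell),\qquad z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt m}\quad(2\le \ell\le H),\qquad f(x;\theta)=\frac{\langle a,h_H\rangle}{\sqrt m}.$$

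The parameters $\theta=(W_1,\dots,W_H,a)$ are initialized from the standard Gaussian measure $\gamma$. This is the parameterization of Jacot et al. (2018).

A tuple $\pi=(P_1,\dots,P_H)$ of permutation matrices acts by $W_\ell\mapsto P_\ell W_\ell P_{\ell-1}^\top$, with $P_0=I$, and by $a\mapsto P_Ha$. It leaves the function unchanged. We make the following assumptions throughout.

**(A1) Architecture.** The depth $H\ge2$ is fixed. The activation $\sigma$ is $C^2$ and not affine, and $\sigma',\sigma''$ are bounded. Examples are tanh, softplus, GELU and SiLU.

**(A2) Data.** Fix unit vectors $\xi_1,\dots,\xi_n$ spanning $\mathbb R^r$, no two equal or antipodal, and any labels $y\in\mathbb R^n$. The training inputs are $x_j=U\xi_j$, where $U$ is a uniformly random $d\times r$ matrix with orthonormal columns. Write

$$f_j(\theta)=f(x_j;\theta),\qquad f(\theta)=(f_j(\theta))_{j\le n},\qquad \mathcal L(\theta)=\frac1{2n}\|f(\theta)-y\|^2 .$$

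**(A3) Training.** From independent initializations, each of two runs takes $T$ steps of

$$\theta_{t+1}=\theta_t-\eta\sum_{j\in B_t}(f_j(\theta_t)-y_j)\nabla f_j(\theta_t).$$

The results are $\theta_A$ and $\theta_B$. Each epoch partitions the examples into nonempty batches. The batch sequences are arbitrary but fixed, and may differ between runs. The step size satisfies $0<\eta<1/\|K\|_{\rm op}$, where $K$ is the infinite-width limit of the matrix $\langle\nabla f_i,\nabla f_j\rangle$ at initialization.

**(A4) Width.** We let $m\to\infty$ with $T$ fixed and $m\le d^{\kappa}$. The constant $\kappa\ge1$ is arbitrary.

**Definition 1 (Loss barrier; Entezari et al., 2022).** With $\theta_\lambda=(1-\lambda)\theta_A+\lambda\pi(\theta_B)$, let

$$\operatorname{Bar}(\pi)=\max_{\lambda\in[0,1]}\big[\mathcal L(\theta_\lambda)-(1-\lambda)\mathcal L(\theta_A)-\lambda\mathcal L(\theta_B)\big].$$

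**Definition 2 ($J$-method).** For $J\subseteq\{1,\dots,n\}$, a *$J$-method* is a measurable, possibly randomized map from $(\theta_A,\theta_B,(x_j)_{j\in J})$ to a permutation $\pi$. It may depend on $\xi$, $y$ and the training procedure. It is *data-free* if $J=\varnothing$.

## 3 Permutation Selection Without the Data

**Theorem 1.** *Assume (A1)–(A4), and suppose that $(\xi_j)_{j\in J}$ does not span $\mathbb R^r$. For every $\delta>0$ there are $\varepsilon_0>0$ and $T_0$ such that, for every $T\ge T_0$ and every sequence of $J$-methods,*

$$\liminf_{m\to\infty}\ \mathbb P\big(\operatorname{Bar}(\pi)\ge\varepsilon_0\big)\ge1-\delta .$$

*The constants $\varepsilon_0,T_0$ depend only on $\delta,\kappa,H,\sigma,\eta,\xi,y$.*

In particular, $\varepsilon_0$ does not depend on $T$, although the endpoint losses decay exponentially in $T$.

For weight matching, the random orientation is unnecessary. Its objective and its coordinate descent updates see the first layers only through $W_1^A(W_1^B)^\top$. SGD commutes with rotations of the input, so the law of the resulting barrier is the same for every $U$.

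**Corollary 1.** *Under the same assumptions, the conclusion of Theorem 1 holds for every fixed orientation $U$ when $\pi$ is produced by weight matching. This covers both the exact optimum and Algorithm 1 of Ainsworth et al. run to convergence, with ties broken in a rotation-invariant way.*

The proof of Theorem 1 rests on two lemmas, which are proved in the appendix.

### 3.1 Comparing trained weights with random weights

The first lemma bounds the law of an SGD solution by a reweighting of $\gamma$ that depends only on the $n$ outputs. The total weight stays bounded as $T$ grows.

**Lemma 1.** *There is $c>0$, and for each $\delta>0$ a constant $C_\delta$, both independent of $T$ and the batches, with the following property. For each run there is a compactly supported $C^1$ function $\psi:\mathbb R^n\to[0,\infty)$, independent of $m,d,U$, such that*

$$\lim_m\mathbb E_\gamma\,\psi(f(\theta))\le C_\delta .$$

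*For all large $m$ and every fixed $U$, there is an event $\Omega$ of probability at least $1-\delta$ on which $\|f(\theta_T)-y\|\le C_\delta e^{-cT}$, and for every measurable set $E$,*

$$\mathbb P(\theta_T\in E,\ \Omega)\le\mathbb E_\gamma\big[\mathbf 1_E(\theta)\,\psi(f(\theta))\big].$$

### 3.2 Noise that no permutation cancels

Choose a unit vector $\xi_0\in\mathbb R^r$ orthogonal to every $\xi_j$ with $j\in J$, and put $\beta_j=\langle\xi_0,\xi_j\rangle$. After relabelling, $\beta_1\ne0$. Condition on the restriction of $U$ to $\xi_0^\perp$. This determines all the inputs that the method sees. Then

$$x_j=x_j^\circ+\beta_ju,$$

where the $x_j^\circ$ are fixed and $u=U\xi_0$ is uniform on the unit sphere of a subspace of dimension $d-r+1$ orthogonal to them. We write $\mathbb E_u$ for the average over $u$ alone.

**Lemma 2.** *Let $\theta_A,\theta_B\sim\gamma$ be independent of each other and of $u$. There are $\lambda\in(0,\frac12]$ and $C_*$, depending only on $\sigma,H,\kappa,\beta_1$, with the following property. Fix $\varepsilon>0$ and compactly supported $C^1$ functions $\psi_A,\psi_B\ge0$, and put $\Psi=\psi_A(f(\theta_A))\,\psi_B(f(\theta_B))$. Then, with probability tending to one,*

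$$\max_\pi\ \mathbb E_u\Big[\Psi\,\mathbf 1\{|f_1(\theta_\lambda)-y_1|\le\varepsilon\}\Big]\le C_*\varepsilon\,\mathbb E_u\Psi+o(1).$$

The noise arises because interpolation applies the weights of $B$ to the features of $A$. Let $W$ be the last hidden matrix of $\pi(\theta_B)$. The interpolated output responds to a term $s(u)^\top Wq(u)$, where $s$ and $q$ are high-degree Hermite components of the backward and forward signals of $A$. At polynomial width, the $m^2$ functions $s_i(u)q_j(u)$ are close to orthogonal. This makes an integration-by-parts identity concentrate strongly enough to hold for all $(m!)^H$ permutations at once.

### 3.3 Proof of Theorem 1

Apply Lemma 1 to both runs with $\delta'=\delta/6$. Given $U$, the runs are independent. After the conditioning of Section 3.2, $\pi$ depends only on the two weight vectors and on the method's own randomness. Hence

$$\mathbb P\big(|f_1(\theta_\lambda)-y_1|\le\varepsilon\big)\le2\delta'+\mathbb E_{\gamma\otimes\gamma}\max_\pi\mathbb E_u\Big[\Psi\,\mathbf 1\{|f_1(\theta_\lambda)-y_1|\le\varepsilon\}\Big].$$

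The function $\Psi$ is bounded, and the law of $f(\theta)$ under $\gamma$ does not depend on $u$. By Lemma 2, the right side is therefore at most $2\delta'+C_*C_{\delta'}^2\varepsilon+o(1)$.

Take $\varepsilon=\delta'/(C_*C_{\delta'}^2)$. With probability at least $1-5\delta'-o(1)$, we have $\mathcal L(\theta_\lambda)\ge\varepsilon^2/(2n)$, while both endpoint losses are at most $C_{\delta'}^2e^{-2cT}/(2n)$. For large $T$ the barrier is then at least $\varepsilon_0=\varepsilon^2/(4n)$. There are finitely many sets $J$, so the constants can be chosen uniformly in $J$. ∎

## 4 Permutation Selection With the Data

Given a finite set $\mathcal N$ of probe inputs, we apply the activation matching of Ainsworth et al. to preactivations:

$$P_\ell\in\arg\min_P\sum_{x\in\mathcal N}\|z_\ell^A(x)-Pz_\ell^B(x)\|^2 .\tag{1}$$

This is one linear assignment problem per layer.

**Theorem 2.** *Assume (A1)–(A4). Let $\mathcal N$ be the set of training inputs. Alternatively, let it be a fixed $\delta_m$-net of the unit sphere of $\mathbb R^r$, mapped isometrically into the span of the training inputs, with $\delta_m\to0$ sufficiently slowly. Then the permutation (1) satisfies $\operatorname{Bar}(\pi)\to0$ in probability.*

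The second choice uses only the span, so it needs neither the labels nor the vectors $\xi_j$.

**Corollary 2.** *Under (A1)–(A4), any $r$ linearly independent training inputs suffice for a vanishing barrier. Every method that reads at most $r-1$ training inputs, even if it chooses them adaptively, obeys the conclusion of Theorem 1.*

*Proof.* The first claim is Theorem 2. For the second, take each $J$ with $|J|<r$ and consider the $J$-method that simulates the adaptive one, returning the identity if an input outside $J$ is requested. Apply Theorem 1 to each with $\delta/2^n$, and take a union bound. ∎

## 5 Related Work

**Linear mode connectivity.** Entezari et al. (2022) proved connectivity modulo permutation for one hidden layer at initialization, and suggested the kernel regime as a next step. Ferbach et al. (2024) treated two-layer mean-field training and deep networks with independent neuron weights. Theorem 2 uses their idea of matching empirical distributions of units. They also bound from below the distance between matched preactivations for full-rank inputs. That bound does not concern the loss, or the information available to a method.

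**Data-free merging.** Xu et al. (2025) show that data-agnostic merging of linear models can be arbitrarily bad on adversarially constructed datasets. In Theorem 1, the weights come from SGD on one shared dataset, and a barrier-free permutation exists. Qu and Horváth (2024) connect failures of matching to small learning rates experimentally. Ito et al. (2025a) relate its successes to the alignment of leading singular vectors. The action of one model's weights on the other's features is central in Zhou et al. (2023) and Ito et al. (2025b). We know of no earlier lower bound on the barrier between SGD solutions that covers all data-free permutation methods while a connecting permutation exists.

**Techniques.** The small Hessian of wide networks is due to Liu et al. (2020). That high-degree components behave as noise at polynomial scales is a theme of Ghorbani et al. (2021). The Gaussian change of variables used in both lemmas is classical (Ramer, 1974; Üstünel and Zakai, 2000). Controlling a transported density through exponential moments of a divergence goes back to Cruzeiro (1983). Anti-concentration by integration by parts is standard in Malliavin calculus.

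## 6 Discussion and Future Work

The existence of a connecting permutation and the possibility of finding one from the weights are different properties. Under (A1)–(A4), the first holds and the second fails. A theory of why weight matching works must therefore use something absent from this setting. Feature learning and weight decay are natural candidates, since both can make the span of the data visible in the weights. It would be interesting to determine how much of either is enough.

## A Appendix

### A.1 Known limitations

We do not treat ReLU, a single hidden layer, feature-learning scalings, superpolynomial width, or $n$ and $T$ growing with $m$. The constant $\varepsilon_0$ depends on the dataset and on $\kappa$, and may be small. The barrier is in the training loss. We exhibit it at a fixed $\lambda$ that need not be $1/2$.

### A.2 Standard facts

Constants $C,c>0$ may change between lines and never depend on $m,d,\pi$. "Whp" means with probability tending to one.

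**(F1)** A $p\times q$ standard Gaussian matrix has operator norm greater than $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $G$ is $L$-Lipschitz on the unit sphere of $\mathbb R^{d'}$, then $\|G-\mathbb EG\|_{L^p}\le CL\sqrt{p/d'}$ for $p\ge1$ (Vershynin, 2018, Theorem 5.1.4).

**(F3)** Take finitely many unit inputs whose Gram matrix converges to $\Sigma_1$. Define $\Sigma_{\ell+1}=\mathbb E\,\sigma(Z)\sigma(Z)^\top$ for $Z\sim N(0,\Sigma_\ell)$. Under $\gamma$, the empirical law of the $m$ preactivation profiles in layer $\ell$ converges to $N(0,\Sigma_\ell)$, in 2-Wasserstein distance and in probability. The outputs converge in law to $N(0,\Sigma_{H+1})$. Both statements follow by induction from the law of large numbers.

For a fixed Gram matrix, $\langle\nabla f_i,\nabla f_j\rangle\to K_{ij}$ in probability, and $K\succeq\Sigma_{H+1}$ (Jacot et al., 2018; Yang, 2020). All these laws depend on the inputs only through their Gram matrix.

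**(F4)** Let $p_k$ be the orthonormal Hermite polynomials. If $Z,Z'$ are jointly Gaussian and standard with correlation $t$, then $\mathbb E\,p_k(Z)p_l(Z')=\mathbf 1_{k=l}\,t^k$.

By (A1), neither $\sigma$ nor $\sigma'$ is a polynomial. For each $\varsigma>0$, both $\sigma(\varsigma\,\cdot)$ and $\sigma'(\varsigma\,\cdot)$ therefore have infinitely many nonzero Hermite coefficients. Large entrywise powers of a correlation matrix with off-diagonal entries in $(-1,1)$ are positive definite. If $\Sigma_1$ is such a matrix, induction gives $\Sigma_\ell\succ0$ for all $\ell\ge2$. In particular, $K\succeq\Sigma_{H+1}\succ0$ under (A2).

**(F5)** If $\|M\|_{\rm op}\le\frac12$, then $|\log\det(I-M)+\operatorname{tr}M|\le\|M\|_F^2$. This follows from the power series and the bound $|\operatorname{tr}M^j|\le2^{2-j}\|M\|_F^2$ for $j\ge2$.

### A.3 Proof of Lemma 1

By rotation invariance we may fix $U$. In this proof, $C$ and $c$ do not depend on $T$. The $o(1)$ terms may.

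**Step 1: derivative bounds.** Call $\theta$ *tame* if $\|a\|$, all $\|W_1x_j\|$, and all $\|W_\ell\|_{\rm op}$ with $\ell\ge2$ are at most $3\sqrt m$. Fix a training input and write $\mathcal J_\ell=\partial z_\ell/\partial\theta$ and $g_\ell=\partial f/\partial h_\ell$. At a tame point, induction gives

$$\|z_\ell\|,\ \|h_\ell\|\le C\sqrt m,\qquad\|\mathcal J_\ell\|_{\rm op},\ \|g_\ell\|,\ \|\nabla f\|\le C.$$

Let dots denote derivatives in a direction $\dot\theta$. Then

$$\nabla^2f[\dot\theta,\dot\theta]=\sum_\ell\langle g_\ell\odot\sigma''(z_\ell),\dot z_\ell\odot\dot z_\ell\rangle+\frac2{\sqrt m}\Big(\sum_{\ell\ge2}\langle g_\ell\odot\sigma'(z_\ell),\dot W_\ell\dot h_{\ell-1}\rangle+\langle\dot a,\dot h_H\rangle\Big).$$

The first sum has matrix $\sum_\ell\mathcal J_\ell^\top\operatorname{diag}(g_\ell\odot\sigma''(z_\ell))\mathcal J_\ell$. The remaining terms have rank $O(m)$ and operator norm $O(m^{-1/2})$. Thus

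$$\|\nabla^2f\|_F\le C,\qquad\|\nabla^2f\|_{\rm op}\le C\big(m^{-1/2}+\max_\ell\|g_\ell\|_\infty\big).\tag{2}$$

At initialization, given the matrices, each entry of $g_\ell$ is a centered Gaussian, whp of variance at most $C/m$. So $\|g_\ell(\theta_0)\|_\infty\le m^{-1/3}$ whp.

For any fixed $R$, whp the ball of radius $R$ about $\theta_0$ is tame, by (F1). On this ball $\|z_\ell-z_\ell(\theta_0)\|\le CR$. The recursion

$$g_H=a/\sqrt m,\qquad g_{\ell-1}=W_\ell^\top(\sigma'(z_\ell)\odot g_\ell)/\sqrt m$$

then gives $\|g_\ell-g_\ell(\theta_0)\|\le CRm^{-1/3}$. Hence, uniformly on the ball, $\|\nabla^2f_j\|_{\rm op}=o(1)$ and the Gram matrix of the gradients is $K+o(1)$.

**Step 2: the trajectory.** Let $D_t$ be the diagonal indicator matrix of $B_t$, and put

$$M_t=(I-\eta KD_{t-1})\cdots(I-\eta KD_0).$$

Conjugation by $K^{1/2}$ turns the factors into $I-\eta K^{1/2}D_tK^{1/2}$. These are symmetric with spectrum in $[c,1]$. A vector whose norm survives a whole epoch is fixed by every factor in that epoch, and so is zero. There are finitely many possible epochs. Therefore

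$$\|M_t\|_{\rm op}\le Ce^{-ct},\qquad0\le-\log\det M_t\le Ct.$$

Let $\rho_t=f(\theta_t)-y$. Choose $R_0\ge1$ so that $\|\rho_0\|\le R_0$ with limiting probability greater than $1-\delta/2$. Let $\Omega_0$ be the intersection of this event with the events of Step 1, for a radius $R$ that is large in terms of $R_0$ and $T$. By induction and Taylor's theorem, on $\Omega_0$ the iterates stay within $R/2$ of $\theta_0$, and

$$\rho_t=M_t\rho_0+o(1),\qquad\|\rho_t\|\le CR_0e^{-ct}\qquad(t\le T).\tag{3}$$

The map $\theta_0\mapsto\theta_t$ is injective on $\Omega_0$. Indeed, two iterates with the same successor are within $CR_0$ of each other. The segment between them lies in one of the balls above. There, the derivative of the update map differs from $I$ by at most $\eta\|K\|_{\rm op}+o(1)<1$, so the two iterates coincide.

**Step 3: change of variables.** Put

$$\Lambda_t=-\log\det\frac{\partial\theta_t}{\partial\theta_0}+\frac{\|\theta_t\|^2-\|\theta_0\|^2}2 .$$

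By injectivity, every measurable $G\ge0$ satisfies

$$\mathbb E\big[\mathbf 1_{\Omega_0}\,G(\theta_t)\,e^{-\Lambda_t}\big]\le\mathbb E_\gamma G.\tag{4}$$

The derivative of step $t$ is $A_t-\eta S_t$, where

$$A_t=I-\eta\sum_{j\in B_t}\nabla f_j\nabla f_j^\top,\qquad S_t=\sum_{j\in B_t}\rho_{t,j}\nabla^2f_j.$$

We have $\det A_t=\det(I-\eta KD_t)+o(1)$. The matrix $A_t^{-1}-I$ has bounded norm and rank at most $n$, so $\operatorname{tr}(A_t^{-1}S_t)=\operatorname{tr}S_t+o(1)$. By (F5) and (2),

$$\Lambda_{t+1}-\Lambda_t\le-\log\det(I-\eta KD_t)+\eta\|\rho_t\|\,Y(\theta_t)+C\|\rho_t\|^2+o(1).\tag{5}$$

Here $Y(\theta)$ is the norm of the vector $(\theta\cdot\nabla f_j-\Delta f_j)_{j\le n}$, and $\Delta$ is the Laplacian in $\theta$.

**Step 4: $Y$ is sub-Gaussian.** Write $\mathcal E=\theta\cdot\nabla$. We have $\mathcal Ez_1=z_1$, $\Delta z_1=0$, and

$$\mathcal Eh_\ell=\sigma'(z_\ell)\odot\mathcal Ez_\ell,\qquad\mathcal Ez_\ell=z_\ell+W_\ell\,\mathcal Eh_{\ell-1}/\sqrt m,$$

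$$\Delta h_\ell=\sigma'(z_\ell)\odot\Delta z_\ell+\sigma''(z_\ell)\odot\operatorname{diag}(\mathcal J_\ell\mathcal J_\ell^\top),\qquad\Delta z_\ell=W_\ell\,\Delta h_{\ell-1}/\sqrt m.$$

These vectors do not depend on $a$. They have norm at most $C\sqrt m$ when the matrices satisfy the tameness bounds. Since

$$\mathcal Ef-\Delta f=\langle a,\ h_H+\mathcal Eh_H-\Delta h_H\rangle/\sqrt m,$$

integrating over $a$ gives $\mathbb E_\gamma[\mathbf 1_{\rm tame}\,e^{c'Y^2}]\le C$ for some $c'>0$.

**Step 5: a bound uniform in $T$.** From here on, constants may also depend on $R_0$. Let $Z_t=\mathbf 1_{\Omega_0}(c'Y(\theta_t)^2-\Lambda_t)_+$. Step 4, inequality (4) and $x_+\le e^x$ give $\mathbb EZ_t\le C$.

Put $Q=\sum_{t<T}e^{-ct}Y(\theta_t)$, with $c$ as in (3). Summing (5) shows that, on $\Omega_0$ and for large $m$,

$$\Lambda_t\le-\log\det M_t+C(1+Q)\qquad(t\le T).\tag{6}$$

It follows that $Y(\theta_t)\le C(\sqrt{Z_t}+\sqrt t+1+\sqrt Q)$. Summing against $e^{-ct}$ and absorbing the term $\sqrt Q$ gives

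$$Q\le C\Big(1+\sum_{t<T}e^{-ct}\sqrt{Z_t}\Big).$$

Hence $\mathbb E[\mathbf 1_{\Omega_0}Q]\le C_1$, with $C_1$ independent of $T$.

Let $\Omega=\Omega_0\cap\{Q\le2C_1/\delta\}$, which has probability at least $1-\delta$. On $\Omega$, (6) gives $e^{\Lambda_T}\le C_2/\det M_T$, with $C_2$ independent of $T$. Also, (3) gives $\|M_T^{-1}\rho_T\|\le2R_0$ for large $m$.

Take a smooth, compactly supported $\chi\ge0$ that equals $1$ on the ball of radius $2R_0$, and set

$$\psi(w)=\frac{C_2}{\det M_T}\,\chi\big(M_T^{-1}(w-y)\big).$$

Then $\psi(f(\theta_T))e^{-\Lambda_T}\ge1$ on $\Omega$. Inequality (4) with $G=\mathbf 1_E\,\psi(f)$ gives the comparison in the lemma. Finally, $\int\psi=C_2\int\chi$ and $N(0,\Sigma_{H+1})$ has a bounded density. So $\lim_m\mathbb E_\gamma\psi(f)$ is bounded independently of $T$. ∎

### A.4 A tail bound for Gaussian divergences

**Lemma 3.** *Let $w$ be a standard Gaussian vector in a Euclidean space, and let $t>0$. Let $V$ be a $C^1$ vector field such that $\|V\|\le L$, $\|DV\|_F\le L$ and $\|DV\|_{\rm op}\le1/(2t)$ everywhere. Then, for $\alpha>0$,*

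$$\mathbb P\big(|\langle w,V(w)\rangle-\operatorname{div}V(w)|\ge\alpha\big)\le2e^{-t\alpha+2t^2L^2}.$$

*Proof.* The map $w\mapsto w-tV(w)$ is a diffeomorphism. By change of variables and (F5),

$$1=\mathbb E\Big[\det(I-tDV)\,e^{t\langle w,V\rangle-t^2\|V\|^2/2}\Big]\ge e^{-2t^2L^2}\,\mathbb E\,e^{t(\langle w,V\rangle-\operatorname{div}V)}.$$

Apply Markov's inequality, and repeat with $-V$. ∎

### A.5 Proof of Lemma 2

Put $\iota=m^{-1/2}+d^{-1/2}$. By (A4), $\iota\le2m^{-1/(2\kappa)}$. By (F1), whp both networks satisfy

$$\|W_1\|_{\rm op}\le2(\sqrt m+\sqrt d),\qquad\|W_\ell\|_{\rm op}\le3\sqrt m\quad(\ell\ge2),\qquad\|a\|\le3\sqrt m.\tag{7}$$

These bounds are preserved by permutation and by interpolation. When they hold in layers $1,\dots,\ell$, the map $u\mapsto h_\ell(x_j)/\sqrt m$ is $C\iota\sqrt d$-Lipschitz. By (F2), every unit vector $e$ then satisfies

$$\big\|\langle e,\ h_\ell(x_j)-\mathbb E_uh_\ell(x_j)\rangle/\sqrt m\big\|_{L^p(u)}\le C_p\,\iota .\tag{8}$$

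**Step 1: high-degree features of $A$.** In this step, all activations are those of $\theta_A$ at $x_1$. For $\ell\in\{H-1,H\}$, write $z_\ell=W_\ell w_\ell$. Thus $w_1=x_1$, and $w_\ell=h_{\ell-1}/\sqrt m$ otherwise. Let $\bar w_\ell=\mathbb E_uw_\ell$.

For an independent copy $u'$ of $u$, we have $\langle x_1(u),x_1(u')\rangle\to1-\beta_1^2\in[0,1)$. By (F3) and (F4), in probability,

$$\|w_\ell(u)\|^2\to\varsigma_\ell^2,\qquad\langle w_\ell(u),w_\ell(u')\rangle\to\nu_\ell,\qquad\tau_\ell:=(\varsigma_\ell^2-\nu_\ell)^{1/2}>0 .$$

On (7), $\|w_\ell\|\le C(1+\|W_1x_1\|/\sqrt m)$, which has bounded moments. We may therefore average over $u'$ and $u$ to get $\langle w_\ell,\bar w_\ell\rangle\to\nu_\ell$ and $\|\bar w_\ell\|^2\to\nu_\ell$.

Let $e_\ell$ be the unit vector along $w_\ell-\bar w_\ell$, and let $I_\ell=\mathbf 1\{\|w_\ell-\bar w_\ell\|\ge\tau_\ell/2\}$. Then $I_\ell=1$ whp and $\langle e_\ell,w_\ell\rangle\to\tau_\ell$. Both $e_\ell$ and $I_\ell$ depend only on $u$ and the layers below $\ell$.

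By (F4), we can fix degrees $k_{H-1},k_H\ge6\kappa$ such that, for a standard Gaussian $Z$,

$$\mathbb E\,\sigma(\varsigma_{H-1}Z)\,p_{k_{H-1}}(Z)\ne0,\qquad\mathbb E\,\sigma'(\varsigma_HZ)\,p_{k_H}(Z)\ne0.$$

Applying the polynomials entrywise, define

$$X_\ell=I_\ell\,p_{k_\ell}(W_\ell e_\ell),\qquad q=\frac{X_{H-1}}{\sqrt m},\qquad s=\pm\frac{\operatorname{sign}(a)\odot X_H}{\sqrt m}.$$

Given $u$ and the lower layers, the coordinates of $(z_\ell,W_\ell e_\ell)$ are i.i.d. Gaussian pairs whose correlation tends to $\tau_\ell/\varsigma_\ell>0$. By the law of large numbers and (F4), the norms $\|q\|$, $\|s\|$ and $\|a\odot s\|$ tend to $1$, and

$$\frac{\langle s,a\odot\sigma'(z_H)\rangle}{\sqrt m}\cdot\frac{\langle q,h_{H-1}\rangle}{\sqrt m}\ \to\ c_0\ne0 .\tag{9}$$

Choose the sign in $s$ so that $c_0>0$.

Let $\mathcal G$ be the set of $u$ for which the following hold:

- the norms $\|q\|$, $\|s\|$ and $\|a\odot s\|$ are at most $2$;
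- the product in (9) is at least $c_0/2$;
- $\|W_1^Ax_j\|$ and $\|W_1^Bx_j\|$ are at most $3\sqrt m$ for all $j$.

Whp, $\mathcal G$ has measure $1-o(1)$. It depends on neither $\pi$ nor $W_H^B$.

**Step 2: near-orthogonality.** Put $\Gamma=(\log m)^{2\max(k_{H-1},k_H)}$. Fix $\ell\in\{H-1,H\}$, and drop the index $\ell$ from $X,e,I,k$. Let $Y(u)$ be a vector of dimension at most $m$, determined by $u$, $\theta_B$ and the layers of $A$ below $\ell$. Suppose that $\mathbb E_u\|Y\|^4\le m^3$ whp. We claim that whp, simultaneously for all matrices $M$,

$$\mathbb E_u(X^\top MY)^2\le\Gamma\,\mathbb E_u\|MY\|^2+\|M\|_F^2 .\tag{10}$$

Expand the square over pairs of rows $i,i'$ of $M$. The terms with $i=i'$ total at most

$$\Gamma\,\mathbb E_u\|MY\|^2+\|M\|_F^2\sum_i\mathbb E_u\big[X_i^2\,\mathbf 1\{X_i^2>\Gamma\}\,\|Y\|^2\big].$$

The event $X_i^2>\Gamma$ requires a standard Gaussian to exceed $c\log m$ in absolute value. So the last sum has expectation $o(1)$ over $W_\ell^A$.

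By Cauchy–Schwarz, the terms with $i\ne i'$ total at most $\|M\|_F^2\sqrt S$, where

$$S=\sum_{i\ne i'}\sum_{j,j'}\big(\mathbb E_u[X_iX_{i'}Y_jY_{j'}]\big)^2.$$

The rows of $W_\ell^A$ are independent, so (F4) and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E_{W_\ell^A}S&\le m^2\,\mathbb E_{u,u'}\big[I(u)I(u')\langle e(u),e(u')\rangle^{2k}\langle Y(u),Y(u')\rangle^2\big]\\&\le m^2\Big(\mathbb E_{u,u'}\big[I(u)I(u')\langle e(u),e(u')\rangle^{4k}\big]\Big)^{1/2}\mathbb E_u\|Y\|^4\ \le\ Cm^5\iota^{2k}\ \le\ C/m .\end{aligned}$$

The third inequality uses (8) in the variable $u'$, or (F2) directly when $\ell=1$. Markov's inequality now proves (10).

We apply (10) three times: with $\ell=H-1$ and $Y=1$; with $\ell=H$ and $Y=X_{H-1}$; and with $\ell=H-1$ and $Y=h_{H-1}^B(x_j)$. In each case $\|Y\|^4$ has expectation $O(m^2)$ on (7), so the hypothesis holds. Whp, for all vectors $b$, matrices $M$ and permutation matrices $P$,

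$$\mathbb E_u\langle q,b\rangle^2\le\frac{2\Gamma}m\|b\|^2,\tag{11}$$

$$\mathbb E_u(s^\top Mq)^2\le\omega^2\|M\|_F^2,\qquad\omega:=\frac{\sqrt3\,\Gamma}m,\tag{12}$$

$$\mathbb E_u\langle q,Ph^B_{H-1}(x_j)\rangle^2/m\le2\Gamma m^{-1/2}.\tag{13}$$

**Step 3: a direction that moves the interpolated output.** Fix $\pi$, and let $W$ be the last hidden matrix of $\pi(\theta_B)$. Consider $n+1$ activation vectors in layer $H-1$: the vector $h^\lambda$ of $\theta_\lambda$ at $x_1$, and the vectors $\tilde h_j$ of $\pi(\theta_B)$ at $x_j$. None of them depends on $W$.

Let $\Pi$ project onto the orthogonal complement of their $n+1$ means over $u$. Define

$$v_u=\mathbf 1_{\mathcal G}(u)\;s\,(\Pi q)^\top .$$

This matrix does not depend on $W$, and $\|v_u\|_F\le4$. Write $\partial_u$ for the derivative in $W$ in the direction $v_u$. Put $F=f_1(\theta_\lambda)$ and $f_j^B=f_j(\pi(\theta_B))=f_j(\theta_B)$. For $u\in\mathcal G$,

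$$\partial_uF=\lambda\cdot\frac{\langle s,a^\lambda\odot\sigma'(z_H^\lambda)\rangle}{\sqrt m}\cdot\frac{\langle\Pi q,h^\lambda\rangle}{\sqrt m}.$$

On (7), induction over layers gives $\|z_\ell^\lambda-z_\ell^A\|\le C\lambda\sqrt m$ for every $\pi$. Also $\|a^\lambda-a^A\|\le6\lambda\sqrt m$. Recall that $\|a^A\odot s\|\le2$ and that $\sigma',\sigma''$ are bounded. Hence, with $q$ in place of $\Pi q$, the product of the two fractions differs from the product in (9) by at most $C_0\lambda$, where $C_0$ depends only on $\sigma$ and $H$.

Fix $\lambda=\min\{\frac12,c_0/(4C_0)\}$ and $b_0=\lambda c_0/4$. For $u\in\mathcal G$,

$$\partial_uF\ge b_0-C\|q-\Pi q\|,\qquad|\partial_uf_j^B|\le C\frac{|\langle q,\tilde h_j\rangle|}{\sqrt m}+C\|q-\Pi q\|.\tag{14}$$

By (11), $\mathbb E_u\|q-\Pi q\|^2\le2(n+1)\Gamma/m$. Together with (13), this shows that the error terms in (14) are $o(1)$ in $L^2(u)$, uniformly in $\pi$.

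**Step 4: integration by parts for all permutations.** Take a $C^1$ function $\phi$ with $|\phi|\le2\varepsilon$, $0\le\phi'\le1$, and $\phi'=1$ on $[y_1-\varepsilon,y_1+\varepsilon]$. Define

$$N_u=\langle W,v_u\rangle,\qquad\Phi_u=\Psi\cdot\big(\phi(F)-2\varepsilon\tanh N_u\big),\qquad V=\mathbb E_u[\Phi_uv_u].$$

Constants may now depend on $\varepsilon,\psi_A,\psi_B$.

For fixed $\pi$, condition on all parameters other than $W$, and also on $W(I-\Pi)$. Assume (12), and assume (7) except for its bound on $W_H^B$. These events are determined by the conditioning. The remaining variable $W\Pi$ is a standard Gaussian in the space $\{M:M=M\Pi\}$, and $V$ is a vector field on that space. It satisfies

$$\langle W\Pi,V\rangle-\operatorname{div}V=\mathbb E_u[\Phi_uN_u-\partial_u\Phi_u].$$

We check the hypotheses of Lemma 3 at every value of $W\Pi$. The gradient of $F$, or of any $f_j^B$, has the form $g(\Pi h)^\top/\sqrt m$. Here $h$ is one of the vectors of Step 3, and $\|g\|\le C$ because $\sigma'$ is bounded. The gradient $\nabla\Phi_u$ is a combination of these matrices and $v_u$, with bounded coefficients. Hence $\|\nabla\Phi_u\|_F\le C$ on $\mathcal G$.

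Moreover, $\Pi h=\Pi(h-\mathbb E_uh)$. Applying (8) to each row of $M$, and using (12), gives

$$\mathbb E_u\big[\mathbf 1_{\mathcal G}\langle\nabla\Phi_u,M\rangle^2\big]\le C(\iota+\omega)^2\|M\|_F^2 .$$

By duality, (12) also implies $\|\mathbb E_u[G(u)v_u]\|_F\le\omega\|\mathbf 1_{\mathcal G}G\|_{L^2(u)}$ for every scalar function $G$. Since $DV[M]=\mathbb E_u[\langle\nabla\Phi_u,M\rangle v_u]$, we obtain

$$\|V\|\le C\omega,\qquad\|DV\|_F\le C\omega,\qquad\|DV\|_{\rm op}\le C\omega(\iota+\omega).$$

The second bound comes from summing over an orthonormal basis of matrices $M$.

Take $t=m\log^2m$ and $\alpha=(\log m)^{-1/2}$. Then $t\omega$ is polylogarithmic in $m$, while $\iota+\omega$ is polynomially small. So $t\|DV\|_{\rm op}\to0$, and Lemma 3 applies. The conditional failure probability is at most $2\exp(-\frac12m\log^{3/2}m)$ for large $m$.

There are at most $\exp(Hm\log m)$ permutations, and the events (7) and (12) do not depend on $\pi$. A union bound shows that whp

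$$\max_\pi\big|\mathbb E_u[\Phi_uN_u-\partial_u\Phi_u]\big|\le(\log m)^{-1/2}.\tag{15}$$

**Step 5: conclusion.** Since $|x|-x\tanh x\le1$, we have $\Phi_uN_u\le2\varepsilon\Psi$.

On the other side, $f(\theta_A)$ does not depend on $W$, and $\partial_uN_u=\|v_u\|_F^2\le16$. So (14) gives, uniformly in $\pi$,

$$\mathbb E_u\,\partial_u\Phi_u\ge b_0\,\mathbb E_u[\mathbf 1_{\mathcal G}\Psi\phi'(F)]-32\varepsilon\,\mathbb E_u\Psi-o(1).$$

Combine these two bounds with (15). Since $\Psi$ is bounded and $\mathcal G$ has measure $1-o(1)$,

$$\max_\pi\mathbb E_u\big[\Psi\,\mathbf 1\{|F-y_1|\le\varepsilon\}\big]\le\frac{34\varepsilon}{b_0}\,\mathbb E_u\Psi+o(1).$$

This proves the lemma with $C_*=34/b_0$. ∎

### A.6 Proof of Theorem 2

Fix $U$. First suppose that $\theta_A,\theta_B$ are independent samples from $\gamma$.

For a fixed probe set, the minimum in (1), divided by $m$, is the squared 2-Wasserstein distance between two empirical measures. By (F3) they have the same limit, so this quantity tends to zero in probability. Its law does not depend on $d$ or $U$. By a diagonal argument, the convergence persists for nets with $\delta_m\to0$ sufficiently slowly.

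Whp, the map $x\mapsto z_\ell(x)$ is $C\sqrt m$-Lipschitz on the span of the inputs. For either choice of probes, therefore,

$$\|z_\ell^A(x_j)-P_\ell z_\ell^B(x_j)\|=o_{\mathbb P}(\sqrt m)\qquad\text{for all }\ell,j .$$

Fix $j$, and use tildes for $\pi(\theta_B)$. We have $z_1^\lambda=(1-\lambda)z_1^A+\lambda\tilde z_1$ and, for $\ell\ge2$,

$$z_\ell^\lambda=(1-\lambda)z_\ell^A+\lambda\tilde z_\ell+\frac{(1-\lambda)W_\ell^A(h_{\ell-1}^\lambda-h_{\ell-1}^A)+\lambda\tilde W_\ell(h_{\ell-1}^\lambda-\tilde h_{\ell-1})}{\sqrt m}.$$

By induction, $h_\ell^\lambda$ is within $o_{\mathbb P}(\sqrt m)$ of both $h_\ell^A$ and $\tilde h_\ell$, uniformly in $\lambda$. Consider

$$\begin{aligned}\Xi_\lambda&=f_j(\theta_\lambda)-(1-\lambda)f_j(\theta_A)-\lambda f_j(\theta_B)\\&=\frac{(1-\lambda)\langle a^A,h_H^\lambda-h_H^A\rangle+\lambda\langle\tilde a,h_H^\lambda-\tilde h_H\rangle}{\sqrt m}.\end{aligned}$$

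The permutation does not depend on the output weights. Given the matrices, $\Xi_\lambda$ is therefore a centered Gaussian with variance $o_{\mathbb P}(1)$, uniformly in $\lambda$. Whp $\|\partial_\lambda h_H^\lambda\|\le C\sqrt m$, so $\partial_\lambda\Xi_\lambda$ has bounded conditional variance. Since $\Xi_0=0$,

$$\sup_\lambda\Xi_\lambda^2\le2\int_0^1|\Xi_\lambda|\,|\partial_\lambda\Xi_\lambda|\,d\lambda\ \to\ 0\quad\text{in probability}.$$

Now let the networks be trained. Fix $\varepsilon,\delta>0$, and let $E$ be the set of pairs of weight vectors for which $\sup_\lambda|\Xi_\lambda|>\varepsilon$ for some $j$. By Lemma 1,

$$\mathbb P\big((\theta_A,\theta_B)\in E\big)\le2\delta+\|\psi_A\|_\infty\|\psi_B\|_\infty\,(\gamma\otimes\gamma)(E)=2\delta+o(1).$$

So the outputs of the trained networks interpolate linearly up to $o_{\mathbb P}(1)$. Their residuals are bounded in probability, and the squared loss is convex in the outputs. Hence $\operatorname{Bar}(\pi)\to0$ in probability. ∎
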